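# Strongly Chebyshev Subspaces of Banach Spaces Are Complemented

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $X$ is a Banach space over the real or complex field and $K$ is a nonempty subset of $X$. We call $\pi\in K$ a *strongly unique best approximation* (SUBA) to $f\in X$, with constant $r>0$, if

$$\|f-k\|\ge\|f-\pi\|+r\|\pi-k\|\qquad(k\in K).$$

Write $S_r(K)$ for the set of all $f$ having a SUBA with constant $r$, and put $S(K)=\bigcup_{r>0}S_r(K)$. As in Mah [13], $K$ is *strongly Chebyshev* if $S(K)=X$. Let $B^*$ be the closed unit ball of $X^*$ and let $\mathscr L_z=\{\phi\in B^*:\phi(z)=\|z\|\}$. A sufficient condition for $\pi$ to be a SUBA to $f$ is that, for some $r>0$,

$$\sup_{\phi\in\mathscr L_{f-\pi}}\operatorname{Re}\phi(\pi-k)\ge r\|\pi-k\|\qquad(k\in K).\tag{1.1}$$

Mah calls $K$ *strongly Kolmogorov* when this condition is also necessary, as it is for subspaces [4, 17].

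Newman and Shapiro [14] proved that the Haar subspaces of a real space $C(Q)$ are strongly Chebyshev. In a smooth space, by contrast, Wulbert [17] showed that no nontrivial subspace is strongly Chebyshev, and Mah showed that sets with both of the above properties are convex. (For a survey of strong uniqueness, see [10].) Since so much depends on the norm, we ask what remains when the norm may be chosen freely: *which subspaces of $X$ are strongly Chebyshev for some equivalent norm?* Uniqueness alone imposes no restriction on a closed subspace of, say, $L_p$, $1<p<\infty$. Strong uniqueness turns out to force a linear projection.

The projection comes from a general substitute for the alternation sets of the classical theory. By a *face* we always mean a nonempty, proper, weak\*-closed face of $B^*$. For a face $F$ put

$$p_F(x)=\max_{\phi\in F}\operatorname{Re}\phi(x).$$

Say that $x$ is *level* on $F$ if $\operatorname{Re}\phi(x)$ is the same for all $\phi\in F$. The level elements form a closed real subspace $Z_F$.

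**Definition 1.1.** A face $F$ is a *reference face*, with constant $r>0$, for a closed real subspace $L$ if

$$X=L+Z_F\qquad\text{and}\qquad p_F(y)\ge r\|y\|\quad(y\in L).$$

For the polynomials of degree less than $n$ in real $C[a,b]$, one may take the convex hull of the functionals $(-1)^i\delta_{t_i}$, where $t_0<\dots<t_n$. The first condition then says that the levelled equations of the Remez algorithm can be solved.

**Theorem 1.2.** *Let $Y$ be a proper closed subspace of a Banach space $X$. If $S_r(Y)$ has an interior point, then $Y$ has a reference face with constant $r$, and $Y$ is the range of a linear projection of norm at most $1/r$. Moreover, the following are equivalent:*

(1) *$Y$ is complemented in $X$.*

(2) *$Y$ is strongly Chebyshev for some equivalent norm.*

(3) *$S(Y)$ is of second category for some equivalent norm.*

In Section 2 we derive this from a theorem on sets, not necessarily convex, that have a convex tangent cone. We then show that it is sharp in three respects. The bound $1/r$ is exact, category cannot be replaced by density, and the linear rate in the definition of a SUBA cannot be replaced by any rate that is $o(t)$.

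In Section 3 we use reference faces in the classical spaces, with their usual norms. The proper strongly Chebyshev subspaces of real $C(Q)$ are exactly the Haar subspaces. The nonzero ones in $L_1[0,1]$ are all isomorphic to $L_1[0,1]$. A C\*-algebra has no nontrivial strongly Chebyshev complex subspace.

## 2. Reference Faces

Each $p_F$ is sublinear and 1-Lipschitz. We use the standard formula

$$\tau(z,h):=\lim_{t\downarrow0}\frac{\|z+th\|-\|z\|}{t}=\max_{\phi\in\mathscr L_z}\operatorname{Re}\phi(h).$$

The dimension of a face is its real affine dimension. We begin with three well-known facts.

**Proposition 2.1.** (1) *The intersection $F$ of a chain of faces $F_\alpha$ is a face, and $p_F=\inf_\alpha p_{F_\alpha}$.*

(2) *If $F$ is a face and $z\in X$, then $G=\{\phi\in F:\operatorname{Re}\phi(z)=p_F(z)\}$ is a face, and $p_F(sz+h)-sp_F(z)$ decreases to $p_G(h)$ as $s\uparrow\infty$.*

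(3) *If $\pi$ is a SUBA to $f$ with constant $r$, and $\pi'$ is a best approximation to $f'$, then $\|\pi-\pi'\|\le 2\|f-f'\|/r$. Consequently $S_r(K)$ is closed when $K$ is closed.*

*Proof.* (1) Let $\beta=\inf p_{F_\alpha}(x)$. The sets $\{\phi\in F_\alpha:\operatorname{Re}\phi(x)\ge\beta\}$ are nonempty, compact and nested, so they have a common point.

(2) The quantity in question is the maximum over $F$ of

$$\operatorname{Re}\phi(h)-s\,(p_F(z)-\operatorname{Re}\phi(z)).$$

It decreases to some $\beta\ge p_G(h)$. The subsets of $F$ on which the displayed expression is at least $\beta$ are nonempty, compact and nested. A common point lies in $G$ and satisfies $\operatorname{Re}\phi(h)\ge\beta$.

(3) Since $\|f'-\pi'\|\le\|f'-\pi\|$, we have $r\|\pi-\pi'\|\le\|f-\pi'\|-\|f-\pi\|\le2\|f-f'\|$. Thus the SUBAs to a convergent sequence in $S_r(K)$ form a Cauchy sequence, and the defining inequality passes to the limit. ∎

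**Proposition 2.2.** *Let $F$ be a reference face for $L$ with constant $r$.*

(1) *$X=L\oplus Z_F$, and the real-linear projection $T$ onto $L$ along $Z_F$ has norm at most $1/r$.*

(2) *There is $\phi_0\in F$ such that $(1+r)\phi_0-r\phi\in F$ for every $\phi\in F$.*

(3) *If $F$ is finite dimensional, then $\dim_{\mathbb R}L=\dim F$.*

*Proof.* If $y\in L\cap Z_F$, then $0=p_F(y)+p_F(-y)\ge2r\|y\|$, so the sum is direct. Let $\ell(x)$ be the common value of $\operatorname{Re}\phi(x-Tx)$ for $\phi\in F$. Then $\ell$ is real-linear and

$$p_F(x)=\ell(x)+p_F(Tx)\ge\ell(x)+r\|Tx\|.\tag{2.1}$$

Adding these inequalities for $x$ and $-x$ gives $r\|Tx\|\le\|x\|$.

By the separation theorem, every real-linear functional dominated by $p_F$ is the real part of a member of $F$. Hence $\ell=\operatorname{Re}\phi_0$ with $\phi_0\in F$. For $\phi\in F$, the real part of $(1+r)\phi_0-r\phi$ is $\ell-r\operatorname{Re}\phi\circ T$, which is dominated by $p_F$ because of (2.1). This proves (2).

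Finally, $Z_F$ is the common kernel of the real parts of the members of $F-F$, so its real codimension is $\dim F$. ∎

**Definition 2.3.** A closed convex cone $C$ with vertex $0$ is *tangent* to $K$ at $\pi\in K$ if

(a) $\operatorname{dist}(\pi+tc,K)=o(t)$ as $t\downarrow0$, for each $c\in C$;

(b) $\operatorname{dist}(k-\pi,C)=o(\|k-\pi\|)$ as $k\to\pi$ in $K$.

A closed subspace is tangent to itself at each of its points. For convex $K$, the closed cone generated by $K-\pi$ is tangent. So is the tangent space of an embedded $C^1$ manifold; it need not be assumed complemented.

**Theorem 2.4.** *Let $f\notin K$ be an interior point of $S_r(K)$, let $\pi$ be its SUBA, and suppose that $C$ is tangent to $K$ at $\pi$. Let $V$ be the closed real span of $C$. Then there is a closed real subspace $L$ with*

$$C\cap(-C)\subset L\subset V$$

*which has a reference face $F\subset\mathscr L_{f-\pi}$ with constant $r$.*

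*Proof.* Put $u=f-\pi$. Consider pairs $(F,D)$ in which $F\subset\mathscr L_u$ is a face and $D$ is a closed convex cone with $C\subset D\subset V$. Set

$$v_{F,D}(x)=\inf_{c\in D}p_F(x-c).$$

Call the pair *admissible* if, for all $x\in X$ and $c,c'\in D$,

$$p_F(-c)\ge0,\tag{2.2}$$

$$p_F(x-c)+p_F(x-c')\ge2v_{F,D}(x)+r\|c-c'\|.\tag{2.3}$$

Condition (2.2) gives $v_{F,D}(x)\ge-\|x\|$ and $v_{F,D}(0)=0$. Also $v_{F,D}$ is positively homogeneous. By continuity, it suffices to check (2.2) and (2.3) for $c,c'$ in a dense subset of $D$.

*Step 1. The pair $(\mathscr L_u,C)$ is admissible.* Write $p=\tau(u,\cdot)$ and $v=v_{\mathscr L_u,C}$. Given $c,c'\in C$, use (a) to choose points $k_t=\pi+tc+o(t)$ and $k_t'=\pi+tc'+o(t)$ of $K$. The inequality $\|f-k_t\|\ge\|u\|$ yields (2.2).

Fix $x\in X$. For small $t>0$, the element $f+tx$ has a SUBA $\pi_t$ with constant $r$. Adding the defining inequalities for $k_t$ and $k_t'$ gives

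$$\|f+tx-k_t\|+\|f+tx-k_t'\|\ge2\|f+tx-\pi_t\|+r\|k_t-k_t'\|.\tag{2.4}$$

The left side equals $2\|u\|+t\,[p(x-c)+p(x-c')]+o(t)$. By Proposition 2.1(3), $\pi_t-\pi=O(t)$. Hence, by (b), the distance from $(\pi_t-\pi)/t$ to $C$ tends to $0$, and so

$$\|f+tx-\pi_t\|\ge\|u\|+t\,p\Big(x-\frac{\pi_t-\pi}{t}\Big)\ge\|u\|+t\,v(x)-o(t).$$

Substitute in (2.4), subtract $2\|u\|$, divide by $t$ and let $t\downarrow0$. This gives (2.3).

*Step 2. There is a maximal admissible pair.* Say that $(F',D')$ follows $(F,D)$ if $F'\subset F$ and $D'\supset D$. Given a chain of admissible pairs $(F_\alpha,D_\alpha)$, let $F=\bigcap F_\alpha$ and let $D$ be the closure of $\bigcup D_\alpha$. Then $p_{F_\alpha}$ decreases to $p_F$ along the chain, and $v_{F_\alpha,D_\alpha}\ge v_{F,D}$. Thus (2.2) and (2.3) pass to the limit for $c,c'\in\bigcup D_\alpha$, and $(F,D)$ is admissible. Zorn's lemma now provides a maximal admissible pair. From here on we denote it by $(F,D)$ and write $v=v_{F,D}$.

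*Step 3. Every $x_0\in X$ produces an admissible pair following $(F,D)$.* By (2.3), any minimizing sequence for $v(x_0)$ is Cauchy. So there is $a\in D$ such that $z=x_0-a$ satisfies $p_F(z)=v(x_0)$. Put

$$G=\{\phi\in F:\operatorname{Re}\phi(z)=p_F(z)\},\qquad E_0=\{c-sa:c\in D,\ s\ge0\},$$

and let $E$ be the closure of $E_0$. Then $E$ is a closed convex cone between $D$ and $V$. We show that $(G,E)$ is admissible.

If $c\in E_0$, then $c+sa\in D$ for all large $s$. For such $s$,

$$p_F(sz-c)=p_F(sx_0-(c+sa))\ge v(sx_0)=sp_F(z).$$

Proposition 2.1(2) gives $p_G(-c)\ge0$, which is (2.2).

Next, for $x\in X$, $s\ge0$ and $d\in D$, the same proposition gives

$$p_F(sx_0+x-d)-sp_F(z)\ge p_G(x-(d-sa))\ge v_{G,E}(x).$$

Hence $v(sx_0+x)\ge sp_F(z)+v_{G,E}(x)$. Let $c,c'\in E_0$ and let $s$ be large. Apply (2.3) for $(F,D)$ to the point $sx_0+x$ and the elements $c+sa$ and $c'+sa$. We obtain

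$$p_F(sz+x-c)+p_F(sz+x-c')\ge2sp_F(z)+2v_{G,E}(x)+r\|c-c'\|.$$

Subtracting $2sp_F(z)$ and letting $s\to\infty$ gives (2.3) for $(G,E)$.

*Step 4. Conclusion.* Let $L=D\cap(-D)$. By maximality, $G=F$ and $E=D$ in Step 3. The first equality says that $z\in Z_F$, and the second shows that $a\in L$. Since $x_0=a+z$ was arbitrary, $X=L+Z_F$. For $y\in L$, take $x=c'=0$ and $c=-y$ in (2.3) to get $p_F(y)\ge r\|y\|$. ∎

*Proof of Theorem 1.2.* If $S_r(Y)$ has an interior point, it has one outside $Y$. Theorem 2.4 with $K=C=Y$ gives a reference face for $Y$, and Proposition 2.2 gives a real-linear projection $T$ onto $Y$ with $\|T\|\le1/r$. In the complex case, replace $T$ by the complex-linear projection $x\mapsto\frac12(Tx-iT(ix))$.

If (1) holds and $T$ is a bounded projection onto $Y$, use the norm $\|Tx\|+\|x-Tx\|$. Then $Tf$ is a SUBA to $f$ with constant $1$, so (2) holds. Baire's theorem shows that (2) implies (3). If (3) holds, one of the closed sets $S_{1/n}(Y)$ has an interior point, and (1) follows from the first paragraph. ∎

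Lindenstrauss and Tzafriri [12] proved that a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space. This gives the next corollary, although in a Hilbert norm no nontrivial subspace is strongly Chebyshev.

**Corollary 2.5.** *A Banach space is isomorphic to a Hilbert space if and only if each of its closed subspaces is strongly Chebyshev for some equivalent norm, depending on the subspace.*

**Corollary 2.6.** *Let $K$ be strongly Chebyshev, and suppose that at each $\pi\in K$ a closed subspace $Y_\pi$ is tangent to $K$. Then $Y_\pi$ is complemented for a dense set of points $\pi\in K$.*

*In the other direction, if $X=Y\oplus Z$ with $Y,Z$ closed and $\gamma:Y\to Z$ is Lipschitz, then the graph of $\gamma$ is strongly Chebyshev and strongly Kolmogorov for some equivalent norm.*

*Proof.* A strongly Chebyshev set is closed. By Baire's theorem, the interiors of the sets $S_{1/n}(K)$ have dense union. If $k$ is a boundary point of $K$, this union contains points $f\notin K$ arbitrarily near $k$. The SUBA $\pi$ to such an $f$ satisfies $\|\pi-k\|\le2\|f-k\|$, and $Y_\pi$ is complemented by Theorem 2.4 and Proposition 2.2. At an interior point $k$ of $K$ we have $Y_k=X$.

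For the second assertion, let $\beta$ be the Lipschitz constant of $\gamma$ and use the norm $\|y+z\|'=(\beta+1)\|y\|+\|z\|$. Given $f=y+z$, put $\pi=y+\gamma(y)$. Since $f-\pi\in Z$, for $k=y'+\gamma(y')$ we have, in the new norm,

$$\tau(f-\pi,\pi-k)\ge(\beta+1)\|y-y'\|-\|\gamma(y)-\gamma(y')\|\ge\frac{\|\pi-k\|'}{2\beta+1}.$$

So every $f$ has a SUBA satisfying (1.1). ∎

*Remarks.* (i) The closest earlier results concern Lipschitz maps. If $S_r(Y)$ contains a ball, Proposition 2.1(3) yields, after translation and homogeneous extension, a Lipschitz right inverse of the quotient map $X\to X/Y$. Complementation can then be deduced from Lindenstrauss [11] when $Y$ is complemented in its bidual, and from Godefroy and Kalton [7] when $X/Y$ is separable. This route fails in general: Aharoni and Lindenstrauss [1] found a quotient map with a Lipschitz right inverse and no bounded linear one. It also does not supply the reference face, on which Section 3 depends.

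(ii) Steps 2–4 adapt the familiar proof of the Hahn–Banach theorem by minimal sublinear functionals. For related results on linear minorants of sublinear and convex operators into ordered spaces, see Fel'dman [6] and Borwein [5]. What is needed here is that (2.3) survives arbitrarily many differentiations with no loss in $r$.

(iii) The bound $1/r$ is exact: *$Y$ is the range of a projection on $X$ of norm at most $1/r$ if and only if $S_r(Y)$ has an interior point in some Banach space containing $X$ isometrically.* One direction follows from Theorem 1.2 by restriction. For the other, let $T$ be such a projection and norm the pairs $(t,x)$, with $t$ scalar, by

$$\max\{\|x\|,\ |t|+r\|Tx\|\}.$$

This extends the norm of $X$. On the open set $|t|>\|x-Tx\|$, the point $(0,Tx)$ is a SUBA to $(t,x)$ with constant $r$.

We next ask whether the hypotheses of Theorem 1.2 can be weakened. Density of $S(Y)$ is not enough. The following example uses a flattening of the error function, as in the finite dimensional density results (cf. [15]).

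**Example.** Let $Q=[-1,1]^{\mathbb N}$, and let $Y$ be the closed span of the coordinate functions in real $C(Q)$. Then $Y$ is isometric to $\ell_1$. It is uncomplemented, because every infinite dimensional complemented subspace of $C(Q)$ contains $c_0$ [16].

Let $Y_n$ be the span of the first $n$ coordinates. Let $f\notin Y_n$ depend only on these coordinates; as $n$ varies, such functions are dense. Let $\pi$ be a best approximation to $f$ from $Y_n$ and put $u=f-\pi$. For $0<\varepsilon<\|u\|$, let $\tilde u$ be $u$ truncated at $\pm(\|u\|-\varepsilon)$.

If $0\ne y\in Y_n$, Kolmogorov's criterion gives $t\in Q$ with $|u(t)|=\|u\|$ and $u(t)y(t)\ge0$. Since $y$ is linear, there are points $t'$ arbitrarily near $t$ with $u(t)y(t')>0$. Hence $\tau(\tilde u,y)>0$. By compactness, $\tau(\tilde u,y)\ge r\|y\|$ on $Y_n$ for some $r\in(0,1]$. For $y\in Y_n$ and $y'$ in the closed span of the remaining coordinates,

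$$\|\tilde u-y-y'\|=\|\tilde u-y\|+\|y'\|\ge\|\tilde u\|+r\|y+y'\|.$$

So $\pi+\tilde u$ belongs to $S(Y)$ and lies within $\varepsilon$ of $f$. Thus $S(Y)$ is dense.

No weaker rate is enough either, even if it holds uniformly in $f$.

**Theorem 2.7.** *Let $\omega:(0,1]\to[0,\infty)$ be bounded, with $\omega(t)=o(t)$ as $t\to0$. There are a separable real Banach space $X$, a closed uncomplemented subspace $Y$ and a constant $c>0$ with the following property. Each $f\in X$ has a unique best approximation $\pi$ from $Y$, and*

$$\|f-k\|\ge\|f-\pi\|+c\,\omega(\|\pi-k\|)$$

*whenever $\|f-\pi\|=1$, $k\in Y$ and $0<\|\pi-k\|\le1$.*

The space will be a twisted sum of the kind introduced by Kalton and Peck [8]. The idea of norming such a sum by a convex function of two variables is due to Androulakis, Cazacu and Kalton [3], who treated Orlicz spaces of nontrivial type. We need Orlicz spaces arbitrarily close to $\ell_1$, and we need to know exactly where the convex function is minimized.

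*Proof. Step 1. Two functions of one variable.* We may assume $\omega(t)\le t$. Choose $0=s_0<s_1<\cdots$, with increasing gaps of length at least $1$, such that $\omega(t)\le e^{-j}t$ for $t\le e^{-s_j}$. Let $\theta$ be the piecewise linear function with $\theta(s_j)=j$. Put $m(t)=\exp(-\theta(\log(1/t)))$ for $0<t\le1$, and $m(t)=1$ for $t\ge1$.

Then $m$ is continuous and nondecreasing, $m(0+)=0$, and $\omega(t)\le e\,t\,m(t)$. Since $\theta$ is increasing and concave, with $\theta(0)=0$ and slopes at most $1$,

$$m(ts)\ge m(t)m(s)\ge t\,m(s)\qquad(0<t\le1,\ s>0).\tag{2.5}$$

Define the even convex function $M$ and the odd function $g$ by

$$M(s)=\int_0^{|s|}m(t)\,dt,\qquad g(s)=\int_0^s\log m(|t|)\,dt.$$

From (2.5) we get

$$M(ts)\ge t\,m(t)M(s)\ge t^2M(s)\qquad(0<t\le1),\tag{2.6}$$

$$|g(\lambda s)-\lambda g(s)|\le\lambda\,|s|\,|\log\lambda|\qquad(\lambda>0).\tag{2.7}$$

For real $z$ and $a\ne0$, consider the Taylor remainders

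$$A=M(z)-M(a)-M'(a)(z-a),\qquad R=g(z)-g(a)-g'(a)(z-a).$$

We claim that

$$m(|a|)\,|R|\le8A.\tag{2.8}$$

By symmetry assume $a>0$. Let $I$ be the interval between $a$ and $z$, and put $\xi(s)=m(|s|)/m(a)$. Then

$$\frac{A}{m(a)}=\int_I|\xi(s)\operatorname{sgn}s-1|\,ds,\qquad |R|\le\int_I|\log\xi(s)|\,ds.$$

Choose $b\in(0,a)$ with $m(b)=m(a)/2$. For $|s|\ge b$ we have $\xi\ge\frac12$, so $|\log\xi|\le2|\xi-1|\le2|\xi\operatorname{sgn}s-1|$.

For $0<|s|<b$ we have $|s|/(2b)\le\xi\le\frac12$. There the first integrand is at least $\frac12$ and the second is at most $\log(2b/|s|)$. If $I\cap(-b,b)$ is nonempty, it is an interval with right endpoint $b$, and the mean of $\log(2b/|s|)$ over it is at most $2(1+\log2)<4$. This proves (2.8).

*Step 2. A convex function of two variables.* Put $\Phi=\sup_{a\ne0}\Phi_a$, where

$$\Phi_a(y,z)=M(a)+M'(a)(z-a)+\tfrac1{16}m(|a|)\,|y-g(a)-g'(a)(z-a)|.$$

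Then $\Phi$ is convex and $\Phi(-y,-z)=\Phi(y,z)$. We show that, with $w=y-g(z)$,

$$M(z)+M(w/48)\le\Phi(y,z)\le M(|z|+|w|).\tag{2.9}$$

Since $\Phi_a=M(z)-A+\frac1{16}m(|a|)|w+R|$, inequality (2.8) gives

$$M(z)-\tfrac32A+\tfrac1{16}m(|a|)|w|\le\Phi_a\le M(z)-\tfrac12A+\tfrac1{16}m(|a|)|w|.$$

The right side equals

$$\tfrac12M(z)+\tfrac12\big[M(a)+M'(a)\big(z+\tfrac18|w|\operatorname{sgn}a-a\big)\big],$$

which is at most $M(|z|+|w|)$ by convexity. In particular, $\Phi$ is finite and hence continuous.

For the lower bound we may therefore assume $(z,w)\ne(0,0)$. Choose $a$ with $az\ge0$ and $|a|=\max\{|z|,|w|/48\}$. Then $A\le m(|a|)|a-z|\le m(|a|)|w|/48$, and so

$$\Phi_a\ge M(z)+\tfrac1{32}m(|a|)|w|\ge M(z)+M(w/48).$$

*Step 3. The space.* Let $\ell_M$ be the Orlicz sequence space with Luxemburg norm $\|\cdot\|_M$. By (2.6), $M(2s)\le4M(s)$. Thus $\ell_M$ is separable, it consists of the sequences with $\sum M(z_n)<\infty$, and $\|z\|_M=1$ exactly when $\sum M(z_n)=1$.

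Let $X$ be the set of pairs of real sequences with

$$\rho(y,z):=\sum_n\Phi(y_n,z_n)<\infty.$$

By (2.9), this means that $z\in\ell_M$ and $y-g(z)\in\ell_M$, where $g$ acts coordinatewise. The set $X$ is convex and symmetric, and by (2.7) it is closed under positive multiples. So it is a vector space.

On $U=\{\rho\le1\}$ we have

$$\|z\|_M\le1,\qquad\|y-g(z)\|_M\le48.\tag{2.10}$$

In particular, all coordinates are uniformly bounded on $U$. The set $U$ is convex, symmetric and absorbing, and by Fatou's lemma it is closed under coordinatewise limits. Hence it is the closed unit ball of a complete norm on $X$.

Let $Y=\{(y,0):y\in\ell_M\}$, the kernel of the map $(y,z)\mapsto z$. By (2.9), $\|(y,0)\|\le\|y\|_M$ and $\|(y,z)\|\ge\|z\|_M$. Moreover, if $\|z\|_M=1$, then $(g(z),z)$ has norm $1$. So $Y$ is closed, $X/Y$ is isometric to $\ell_M$, and $X$ is separable.

*Step 4. Best approximation.* Let $f=(y,z)$ have distance $1$ from $Y$, so that $\|z\|_M=1$. Then $\pi=f-(g(z),z)$ is a best approximation to $f$. Let $k\in Y$, write $\pi-k=(w,0)$, and suppose that $\delta=\|\pi-k\|\in(0,1]$. Put

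$$\lambda=\|f-k\|\in[1,2],\qquad w'=\frac{g(z)+w}{\lambda}-g(z/\lambda).$$

By (2.7), $\|w-\lambda w'\|_M\le\log\lambda$, and so

$$\delta\le\|w\|_M\le2\|w'\|_M+\lambda-1.$$

Since $\rho((f-k)/\lambda)\le1$, (2.9) and (2.6) give

$$\sum M(w'_n/48)\le1-\lambda^{-2}\le2(\lambda-1).$$

Either $\lambda-1\ge\delta/2$, or $\|w'\|_M\ge\delta/4$. In the second case, by (2.6) and (2.5), the last sum is at least $(\delta/192)\,m(\delta/192)\ge\delta\,m(\delta)/192^2$. In both cases

$$\lambda-1\ge\frac{\delta\,m(\delta)}{2\cdot192^2}.$$

This gives the asserted inequality. The right side is positive and the set of best approximations is convex, so $\pi$ is the only one. Existence and uniqueness for general $f$ follow by homogeneity.

*Step 5. $Y$ is uncomplemented.* Otherwise there is a bounded linear map $z\mapsto(Jz,z)$ of $\ell_M$ into $X$, of norm $\Lambda$ say. Let $e_n$ be the unit vectors. The numbers $d_n=(Je_n)_n$ are bounded, since the coordinates are uniformly bounded on $U$.

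Let $z$ be supported in $\{1,\dots,N\}$. For $\varepsilon\in\{\pm1\}^N$, extended by zeros, the pair $(\varepsilon J(\varepsilon z),z)$ has norm at most $\Lambda\|z\|_M$, because $\Phi$ is even, nonnegative and zero at the origin. Averaging over $\varepsilon$ gives $\|((d_nz_n),z)\|\le\Lambda\|z\|_M$.

Now take $z=a_N(e_1+\dots+e_N)$, with $a_N>0$ chosen so that $\|z\|_M=1/\Lambda$. By (2.10),

$$\frac{|g(a_N)|}{a_N}\le48\Lambda+\sup_n|d_n|.$$

But $a_N\to0$, and $|g(a_N)|/a_N\ge|\log m(a_N)|\to\infty$. This is a contradiction. ∎

The choice $\omega(t)=t/\log(e/t)$ gives a single uncomplemented subspace with strong uniqueness of every order $\alpha>1$. For these higher orders, see [9, 10].

## 3. An Application to Approximation in the Classical Spaces

The classical spaces have many complemented subspaces, but few of their faces satisfy Proposition 2.2(2). We use throughout that if $S(Y)$ is of second category, in particular if $Y$ is strongly Chebyshev, then some $S_r(Y)$ has an interior point.

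Let $Q$ be a compact Hausdorff space. A subspace of $C(Q)$ of finite dimension $n$ is a *Haar subspace* if its nonzero members have fewer than $n$ zeros. Our first application is a converse of the Newman–Shapiro theorem in which finite dimension is not assumed.

**Theorem 3.1.** *Let $Y$ be a proper closed subspace of real $C(Q)$. If $S_r(Y)$ has an interior point, then $\dim Y\le1/r$. Hence $S(Y)$ is of first category whenever $Y$ is infinite dimensional, and $Y$ is strongly Chebyshev if and only if it is a Haar subspace.*

*Proof.* Let $F$ be a reference face for $Y$ with constant $r$, and let $\phi_0$ be the measure given by Proposition 2.2(2). Being a proper face, $F$ lies in the unit sphere. Its extreme points have the form $\pm\delta_t$, with at most one sign for each $t$. For such an extreme point $\phi$,

$$1=\|(1+r)\phi_0-r\phi\|\ge(1+r)\big(1-|\phi_0(\{t\})|\big),$$

so $|\phi_0(\{t\})|\ge r/(1+r)$. Thus $F$ has at most $1+1/r$ extreme points. By the Krein–Milman theorem and Proposition 2.2(3), $\dim Y=\dim F\le1/r$.

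By Haar's theorem, a finite dimensional subspace with unique best approximations is a Haar subspace. Conversely, Haar subspaces are strongly Chebyshev [14]. ∎

The bound is attained by $Y=\{y:\sum y_i=0\}$ in $\ell_\infty^{n+1}$, for which $S_{1/n}(Y)$ is the whole space. The Example in Section 2 shows that $S(Y)$ can be dense when $\dim Y=\infty$. The proof also applies to the subspace $L$ of Theorem 2.4. So in real $C(Q)$, the tangent cone in that theorem contains no subspace of dimension greater than $1/r$.

**Theorem 3.2.** *Let $\mu$ be $\sigma$-finite, and let $Y$ be a proper closed subspace of real or complex $L_1(\mu)$ such that $S_r(Y)$ has an interior point. Then there is a measurable set $E$ such that restriction to $E$ maps $Y$ onto $L_1(E,\mu)$ and*

$$r\|y\|\le\int_E|y|\,d\mu\le\|y\|\qquad(y\in Y).$$

*In particular, every nonzero strongly Chebyshev subspace of $L_1[0,1]$ is isomorphic to $L_1[0,1]$.*

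*Proof.* Let $F\subset L_\infty(\mu)$ be a reference face for $Y$ with constant $r$, and take $T$ and $\phi_0$ from Proposition 2.2. Put $E=\{|\phi_0|<1\}$.

If $\phi\in F$, then $\phi_0$ is a proper convex combination of $\phi$ and another member of $B^*$. Hence $\phi=\phi_0$ almost everywhere off $E$. On the other hand, suppose that $|h|\le1/n$ and that $h$ vanishes off $\{|\phi_0|\le1-1/n\}$. Then $\phi_0\pm h\in B^*$, and so $\phi_0\pm h\in F$.

It follows that $Z_F$ consists exactly of the functions that vanish almost everywhere on $E$. Since $L_1(\mu)=Y\oplus Z_F$, restriction to $E$ is a bijection of $Y$ onto $L_1(E,\mu)$. Finally, $y=T(y\chi_E)$ for $y\in Y$, and $\|T\|\le1/r$. ∎

Strong uniqueness is known to be scarce for finite dimensional subspaces of complex $C(Q)$; see [9] and [10, Section 10]. Our last theorem covers all closed subspaces of all C\*-algebras.

Let $\mathcal A$ be a C\*-algebra and $W=\mathcal A^{**}$. For a nonzero partial isometry $v\in W$, put $F_v=\{\phi\in B^*:\phi(v)=1\}$. With $e=v^*v$, the map $\phi\mapsto\phi(v\,\cdot)$ is an affine bijection of $F_v$ onto the set of normal states of $eWe$. We use two facts from Akemann and Pedersen [2, Theorems 4.10 and 4.11]. Every face is of the form $F_v$. Every face is also the intersection of those sets $\mathscr L_x$, with $x\in\mathcal A$ and $\|x\|=1$, that contain it.

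**Theorem 3.3.** *Let $Y$ be a proper closed complex subspace of a C\*-algebra $\mathcal A$. If $S(Y)$ is of second category, then $Y$ is finite dimensional. If $Y$ is strongly Chebyshev, then $Y=\{0\}$.*

*Proof.* Let $F_v$ be a reference face for $Y$ with constant $r$, and put $e=v^*v$ and $\mathcal N=eWe$. By Proposition 2.2(2), $\mathcal N$ has a normal state $\sigma_0$ with $(1+r)\sigma_0\ge r\sigma$ for every normal state $\sigma$. So $\sigma_0(q)\ge r/(1+r)$ for every nonzero projection $q\in\mathcal N$. Thus $\mathcal N$ contains no infinite orthogonal family of nonzero projections, and it is therefore finite dimensional. By Proposition 2.2(3), $n=\dim_{\mathbb C}Y$ is finite and

$$2n=\dim F_v=\dim_{\mathbb C}\mathcal N-1.$$

Suppose $n\ge1$. We shall find an element with no SUBA. Represent $\mathcal N$ as a unital \*-algebra of matrices, and for $a\in\mathcal N$ define the normal functional

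$$\psi_a(x)=\operatorname{tr}(a\,v^*xe)\qquad(x\in W).$$

Its norm is at most $\operatorname{tr}|a|$. The elements $a$ for which $\psi_a$ annihilates $Y$ form a complex subspace of dimension at least $n+1\ge2$. The determinant is a homogeneous polynomial on this subspace, so it vanishes at some $a\ne0$. Normalize so that $\operatorname{tr}|a|=1$, and let $a=s|a|$ be the polar decomposition in $\mathcal N$.

Then $v'=vs^*$ is a partial isometry with $\psi_a(v')=1$. Since $a$ is singular, the projection $e'=v'^*v'=ss^*$ is strictly smaller than $e$. Hence $G=F_{v'}$ contains $\psi_a$ and

$$\dim G=\dim_{\mathbb C}e'\mathcal Ne'-1<2n.$$

Being norm closed and finite dimensional, $G$ is weak\*-closed. As $Z_G$ has real codimension less than $2n$, some nonzero $y\in Y$ is level on $G$. Its level is $\operatorname{Re}\psi_a(y)=0$.

By the second fact from [2] and compactness, for each $j\ge1$ there are finitely many sets $\mathscr L_x\supset G$, with $\|x\|=1$, on whose intersection $\operatorname{Re}\phi(y)<1/j$. Arrange all these elements $x$ in a sequence $x_1,x_2,\dots$ and put $f=\sum2^{-i}x_i$. Then $\|f\|=1$ and $\mathscr L_f=\bigcap\mathscr L_{x_i}$.

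Since $\psi_a\in\mathscr L_f$ annihilates $Y$, zero is a best approximation to $f$. A SUBA to $f$ would therefore be zero, and this would force $\tau(f,y)>0$. But $\operatorname{Re}\phi(y)\le0$ on $\mathscr L_f$, so $\tau(f,y)\le0$. Thus $f\notin S(Y)$. ∎
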